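\documentclass[reprint,amsmath,amssymb,aps,pra]{revtex4-1}
\usepackage{amsthm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\bx}{{\bf x}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bz}{{\bf z}}
\newcommand{\bg}{{\bf g}}

\begin{document}

\title{A simpler proof of the quantum matrix exponential dimensionality reduction theorem based on norm estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Matrix Exponential Dimensionality Reduction (MEDR) projects a dataset onto eigenvectors of $e^{-S_2}e^{S_1}$. Li, Liu, Pan, Qin, Gao and Wen stated that block-encodings of $S_1$ and $S_2$ suffice to prepare the projected data as a digital-encoded state, in time proportional to the square root of the sample dimension. Here we give a short proof in which no eigenvector is prepared. A bisection on norms isolates one eigenvalue, and four further norms determine one entry of the output, including its sign. The proof recovers the stated running time and improves it: the condition numbers disappear, and the dependence on the length of the samples drops from quadratic to linear. We make explicit the hypotheses that the original argument uses but its statement omits. The main one is an eigenvalue gap, without which we show that the statement is false.
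\end{abstract}

\maketitle

\section{Introduction}

Dimensionality Reduction (DR) replaces each sample $\bx\in\mathbb{R}^M$ by $m\ll M$ coordinates. Linear DR methods obtain these coordinates from an eigenproblem, and several of them have quantum versions~\cite{QPCA,QLDA,Yu}. The eigenproblem often has the form $S_1\bv=\lambda S_2\bv$, with data matrices that are singular when there are fewer samples than dimensions. Matrix Exponential DR (MEDR)~\cite{MEDR} avoids this small-sample-size problem by exponentiating both matrices.

Li et al.~\cite{Li} gave a Quantum MEDR (QMEDR) framework. Their main result, Theorem~2 of~\cite{Li}, prepares a superposition of all the reduced coordinates, written in binary. Its proof uses a general theorem on smooth functions of Hamiltonians, a Hermitian dilation, $m$ rounds of quantum minimum finding, amplitude amplification to prepare eigenvectors, and inner product estimation on doubled states. We know of no other proof.

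There is related work on parts of this task. Symmetrizing a generalized eigenproblem is a classical device, used in quantum algorithms in~\cite{PJ,SL}. Kerzner et al.~\cite{Kerzner} locate the smallest eigenvalue by bisection and amplitude estimation on a maximally entangled state. Chen, Gily\'en and de Wolf~\cite[Corollary 4.9]{CGW} do so for an eigenvalue of any given rank, and our step~2 is their procedure, proved again below. Yu et al.~\cite{Yu} use one random sample as an anchor for eigenvectors, and Manzano et al.~\cite{RQAE} recover the sign of an amplitude by shifting it.

In this paper, we reduce the QMEDR theorem to estimating a logarithmic number of norms. The contributions are the following.

(a) We write the magnitude of a reduced coordinate as a Lipschitz function of two norms, and the signed coordinate as a difference of two magnitudes. The dilation, minimum finding, amplitude amplification and doubled states all become unnecessary.

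(b) We obtain the running time of~\cite{Li} as a corollary of a smaller bound, which also holds for singular data matrices.

(c) We show that the printed statement fails without an eigenvalue gap. We therefore prove it under the hypotheses on which the argument of~\cite{Li} relies, and list them in Sec.~\ref{sec:main}.

Sec.~\ref{sec:pre} fixes notation and states the standard tools. Sec.~\ref{sec:main} states the theorem, gives the algorithm in Sec.~\ref{sub:alg} and bounds its cost in Sec.~\ref{sub:cost}. Applications, a comparison with~\cite{Li} and the conclusion follow in Secs.~\ref{sec:app}--\ref{sec:con}.

\section{Preliminaries}\label{sec:pre}

\subsection{MEDR framework}

Let $X=[\bx_0,\dots,\bx_{N-1}]^T\in\mathbb{R}^{N\times M}$ be the data matrix, and let $S_1,S_2$ be real symmetric $M\times M$ matrices with $0\preceq S_1,S_2\preceq I$. Put
\begin{equation}
B=e^{-S_2/2},\qquad H=Be^{S_1}B .
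\end{equation}
Then $H$ is symmetric, with eigenvalues $e^{-1}\le\lambda_0\le\dots\le\lambda_{M-1}\le e$ and real orthonormal eigenvectors $\bu_j$. Since $e^{-S_2}e^{S_1}=BHB^{-1}$, the matrix $e^{-S_2}e^{S_1}$ has the same eigenvalues, with unit eigenvectors
\begin{equation}\label{eq:v}
\bv_j=\frac{B\bu_j}{\|B\bu_j\|},\qquad \tfrac12<e^{-1/2}\le\|B\bu_j\|\le1 .
\end{equation}
For $1\le m<M$, the output of MEDR is the $N\times m$ matrix $Y$ with entries $y_{ij}=\bv_j^T\bx_i$. The sign of each $\bv_j$ is free, but it must be the same for all rows $i$.

\subsection{Block-encoding framework}

We write $\imath^2=-1$ and $\log=\log_2$. A use of a circuit may be controlled or inverted. As usual, arithmetic and rotations are carried out with polylogarithmically many bits, and their rounding errors are suppressed.

\begin{definition}[\cite{GSLW}]
The block of a unitary $U$ with $a$ ancilla qubits is $(\langle0|^{\otimes a}\otimes I)U(|0\rangle^{\otimes a}\otimes I)$. If $\alpha$ times the block is within $\tau$ of $A$ in spectral norm, then $U$ is an $(\alpha,a,\tau)$-block-encoding of $A$, with normalization $\alpha$ and error $\tau$. A vector is encoded in the same way by the first column of the block.
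\end{definition}

The algorithm uses four standard tools.

(T1) \emph{Products and sums}~\cite{GSLW}. Running circuits in sequence on separate ancillas multiplies their blocks. From circuits with blocks $A_1,\dots,A_n$ and known scalars $c_k$, one use of each circuit and $O(n\log 2n)$ gates give the block $\sum_kc_kA_k/\sum_k|c_k|$. Blocks are contractions, so changing $n$ factors of a product by $\tau$ each changes it by at most $n\tau$.

(T2) \emph{Hamiltonian simulation} (\cite{LC}, \cite[Corollary 62]{GSLW}). Let $U$ be an $(\alpha,a,\tau)$-block-encoding of a Hermitian $A$, with $0<\tau<\frac12$. Then $O(\alpha+\log\frac1\tau)$ uses of $U$, with $O(a+1)$ gates per use, give a $(1,a+2,2\tau)$-block-encoding of $e^{\imath A}$.

(T3) \emph{Phase estimation}~\cite{CEMM}. Given an eigenvector of a unitary $V$ with eigenvalue $e^{\imath\lambda}$, one can estimate $\lambda$ modulo $2\pi$ within $\xi$, with failure probability at most $\delta$. The circuit acts on the eigenvector only through $O(\xi^{-1}\log\frac1\delta)$ controlled uses of $V$.

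(T4) \emph{Norm estimation}, that is, amplitude estimation~\cite{BHMT}. If $U$ encodes a vector $\bz$ exactly with normalization $1$, then $O(\xi^{-1}\log\frac1\delta)$ uses of $U$ give a nonnegative estimate of $\|\bz\|$ within $\xi$, with failure probability at most $\delta$.

In (T3) and (T4) the factor $\log\frac1\delta$ comes from taking a median of independent runs.

\section{General QMEDR framework based on norm estimation}\label{sec:main}

The notation $\Ot(\cdot)$ hides polylogarithmic factors. As in~\cite{Li}, $X$ is held in a structured quantum random access memory~\cite{KP}. It provides the map $|i\rangle|0\rangle\mapsto|i\rangle|\|\bx_i\|\rangle$ and, to precision $\tau$, the map $|i\rangle|0\rangle\mapsto|i\rangle\otimes\bx_i/\|\bx_i\|$, in time polylogarithmic in $NM/\tau$. Let $R\ge\max_i\|\bx_i\|$ be known. These maps and a rotation of one ancilla to amplitude $\|\bx_i\|/R$ encode $\bx_i$ with normalization $R$ and error $R\tau$, controlled on $i$.

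We call
\begin{equation}\label{eq:psi}
|\psi\rangle=\frac1{\sqrt{Nm}}\sum_{i=0}^{N-1}\sum_{j=0}^{m-1}|i\rangle|j\rangle|\tilde y_{ij}\rangle
\end{equation}
a \emph{compressed digital-encoded state with error $\epsilon$} if, for some choice of the signs of the $\bv_j$, we have $|\tilde y_{ij}-y_{ij}|\le\epsilon$ for all $i,j$. The $\tilde y_{ij}$ are stored as integer multiples of $\epsilon$. We take $\epsilon\le R$, since otherwise $\tilde y_{ij}=0$ will do.

Fix an arbitrary constant $\eta\in(0,1)$. An algorithm \emph{produces} such a state if, with probability at least $1-\eta$ over its classical random choices, its final state has overlap at least $1-\eta$ with $|\psi\rangle|0\rangle$ for some such $|\psi\rangle$. Here $|0\rangle$ is the cleared workspace. Implied constants may depend on $\eta$.

\begin{theorem}[QMEDR framework]\label{thm}
Let $0\preceq S_1,S_2\preceq I$, and suppose that $\lambda_{j+1}-\lambda_j\ge\Delta$ for $0\le j<m$, where $\Delta\in(0,1]$ is known. Put
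\begin{equation}\label{eq:tau}
K=\sqrt{mM}+\frac R\epsilon,\qquad \tau=\frac{c\,\Delta}{K\log(K/\Delta)},
\end{equation}
where $c>0$ is a small constant depending only on $\eta$. Let $U_1$ and $U_2$ be $(\alpha,a,\tau)$- and $(\beta,b,\tau)$-block-encodings of $S_1$ and $S_2$, with running times $T_1$ and $T_2$. Then a compressed digital-encoded state with error $\epsilon$ can be produced in time
\begin{equation}\label{eq:time}
\Ot\Big(\frac{T_0}{\Delta}\Big(\sqrt M\min\Big\{\sqrt m,\frac R\epsilon\Big\}+\frac R\epsilon\Big)\Big),
\end{equation}
where $T_0=(1+\alpha)(a+T_1)+(1+\beta)(b+T_2)$.
\end{theorem}

\begin{corollary}[Theorem 2 of~\cite{Li}]\label{cor}
Suppose also that $I/\kappa_l\preceq S_l$ and that $U_l$ has error at most $1/(2\kappa_l)$, for $l=1,2$. If $\Delta=\Omega(1/m)$ and $R=\max_i\|\bx_i\|=\Omega(1)$, then the time is
\begin{equation}\label{eq:old}
\Ot\Big(\frac{(T+a+b)\max_i\|\bx_i\|^2\,m\sqrt M}{\epsilon}\Big),
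\end{equation}
where $T=\max\{\alpha\kappa_1(a+T_1),\beta\kappa_2(b+T_2)\}$.
\end{corollary}

\begin{proof}
We have $\alpha\ge\|S_1\|-1/(2\kappa_1)\ge1/(2\kappa_1)$, so $1+\alpha\le3\alpha\kappa_1$, and likewise for $\beta$. Thus $T_0=O(T)$, and Eq.~(\ref{eq:time}) is $\Ot(Tm\sqrt M\,R/\epsilon)$. Finally, $R=O(R^2)$.
\end{proof}

The conditions on the gap, the scale and the encoding errors are not printed in Theorem~2 of~\cite{Li}, but its proof uses all three. It tells eigenvectors apart by eigenvalue estimates of precision about $1/m$, and it takes the $y_{ij}$ to be of order one (Sec.~III\,B there). It also needs small encoding errors (Lemma~1 there). Some condition of each kind is unavoidable. For the gap, see Appendix~\ref{app:gap}. Shrinking $X$ and $\epsilon$ by a common factor leaves the task unchanged but sends Eq.~(\ref{eq:old}) to zero. An encoding with unrestricted error says nothing about its matrix.

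\subsection{QMEDR framework}\label{sub:alg}

We describe a procedure that computes a single entry $y_{ij}$ from the classical input $(i,j)$. Only at the end is it run in superposition. Throughout, $w=\Delta/4$.

\subsubsection{Construct the block-encodings of the spectral filters}

The first lemma uses the arcsine expansion of~\cite{AGGW}; see also~\cite{BHA}.

\begin{lemma}\label{lem:exp}
Let $S$ be Hermitian with $\|S\|\le1$, and let $t\in[-1,1]$ and $0<\tau\le\frac1{40}$. An $(\alpha,a,\tau)$-block-encoding of $S$ with running time $T_U$ gives a block-encoding of $e^{tS}$ with normalization at most $5$, error $O(\tau)$ and running time $\Ot((1+\alpha)(a+T_U))$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:exp}.
\end{proof}

By Lemma~\ref{lem:exp} and (T1), we can encode $B$ and $H$ with normalization $O(1)$. By (T2), we can then encode $e^{\imath H}$ with normalization $1$. Each of these has error $O(\tau)$ and takes time $\Ot(T_0)$. Next we estimate an eigenvalue, test it and undo the estimation, as in~\cite{HHL}.

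\begin{lemma}\label{lem:filter}
Given an interval $J$, we can encode a matrix $F_J=\sum_kf_k\bu_k\bu_k^T$ with $0\le f_k\le1$ and
\[
f_k=1\ \text{ if }\lambda_k\in J,\qquad f_k=0\ \text{ if }\operatorname{dist}(\lambda_k,J)>w .
\]
The normalization is $1$, the error is $\zeta=O(\frac\tau\Delta\log\frac1\tau)$ and the time is $\Ot(T_0/\Delta)$.
\end{lemma}

\begin{proof}
First suppose that $e^{\imath H}$ is available exactly. Let $E$ be the circuit (T3) for $e^{\imath H}$ with $\xi=w/2$ and $\delta=\tau$. There is no wraparound, since every $\lambda_k$ is farther than $w/2$ from $0$ and $2\pi$. Apply $E$, flip a flag qubit unless the estimate is within $w/2$ of $J$, and apply $E^\dagger$.

This circuit leaves $\bu_k$ in the system register unchanged. Its block is therefore diagonal in the basis $\bu_k$, and the $k$th entry is the probability that the flag is not flipped. That probability is at least $1-\tau$ if $\lambda_k\in J$, and at most $\tau$ if $\operatorname{dist}(\lambda_k,J)>w$. Replacing these entries by $1$ and $0$ defines $F_J$. Finally, replace the $O(\frac1\Delta\log\frac1\tau)$ uses of $e^{\imath H}$ by its block-encoding. By (T1), each use adds $O(\tau)$ to the error.
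\end{proof}

\subsubsection{Isolate the $j$th eigenvalue}

Let $|\Phi\rangle=M^{-1/2}\sum_k|k\rangle|k\rangle$. For a threshold $\mu$, put
\[
\nu=\|(F_{[0,\mu]}\otimes I)|\Phi\rangle\|=\Big(\frac1M\sum_kf_k^2\Big)^{1/2}.
\]
If $\lambda_j\le\mu$, then $\nu\ge\sqrt{(j+1)/M}$. If $\lambda_j>\mu+w$, then $\nu\le\sqrt{j/M}$. Since $j<m$, these bounds differ by at least $1/(2\sqrt{mM})\ge1/(2K)$. Estimate $\nu$ within $1/(5K)$ and compare it with their midpoint. An estimate above the midpoint shows that $\lambda_j\le\mu+w$, and any other shows that $\lambda_j>\mu$.

Start from $(\mu_-,\mu_+)=(0,3)$ and test $\mu=(\mu_-+\mu_+)/2$. Set $\mu_+=\mu$ in the first case and $\mu_-=\mu$ in the second. This preserves $\mu_-<\lambda_j\le\mu_++w$. After $\lceil\log(3/w)\rceil$ rounds, $\lambda_j$ lies in $J=[\mu_-,\mu_-+2w]$. Every other eigenvalue is at distance at least $\Delta-2w>w$ from $J$. Hence
\begin{equation}
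F_J=\bu_j\bu_j^T=:P_j .
\end{equation}

\subsubsection{Construct the compressed digital-encoded state}

(3.1) Obtain a magnitude from two norms.

For a real vector $\bz$, put
\begin{equation}\label{eq:pq}
\begin{aligned}
p&=\|P_jB\bz\|=|\bu_j^TB\bz|,\\
q&=\|BP_jB\bz\|=p\,\|B\bu_j\| .
\end{aligned}
\end{equation}
By Eq.~(\ref{eq:v}), $q\ge p/2$ and
\begin{equation}\label{eq:phi}
|\bv_j^T\bz|=\phi(p,q):=\frac{p^2}{\max\{q,p/2\}},
\end{equation}
where $\phi(0,0)=0$. The function $\phi$ is continuous on the quadrant $p,q\ge0$. It equals $2p$ where $q\le p/2$. Elsewhere its partial derivatives $2p/q$ and $-p^2/q^2$ are at most $4$ in absolute value. So estimates of $p$ and $q$ within $\xi$ give $|\bv_j^T\bz|$ within $8\xi$, however small $p$ and $q$ are.

(3.2) Obtain the signed entry from two magnitudes.

Let $r=\lceil7/\eta^2\rceil$. Once for the whole algorithm, draw rows $i_1,\dots,i_r$, weights $\gamma_1,\dots,\gamma_r\in\{1,\dots,r\}$ and a shift $\theta\in\{0,\epsilon/r,\dots,(r-1)\epsilon/r\}$, uniformly and independently. Define the anchor
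\[
\bg=\sum_{l=1}^r\gamma_l\,\bx_{i_l},
\]
and choose the sign of each $\bv_j$ so that $\bv_j^T\bg\ge0$. We round with the random shift, as in~\cite{TaShma}, and aim at the state~(\ref{eq:psi}) with
\begin{equation}\label{eq:round}
\tilde y_{ij}=\epsilon\lfloor(y_{ij}+\theta)/\epsilon\rfloor .
\end{equation}
Clearly $|\tilde y_{ij}-y_{ij}|\le\epsilon$. Call $(i,j)$ \emph{good} if
\begin{equation}\label{eq:good}
|\bv_j^T\bg|\ge|y_{ij}|\quad\text{and}\quad\operatorname{dist}(y_{ij}+\theta,\epsilon\mathbb{Z})>\epsilon/r .
\end{equation}
The first condition gives
\begin{equation}\label{eq:sign}
y_{ij}=|\bv_j^T(\bg+\bx_i)|-|\bv_j^T\bg| .
\end{equation}
The procedure estimates the norms~(\ref{eq:pq}) within $\epsilon/(16r)$ for $\bz=\bg+\bx_i$ and for $\bz=\bg$. It substitutes the four estimates in Eqs.~(\ref{eq:phi}), (\ref{eq:sign}) and (\ref{eq:round}). For a good pair, the value before rounding is within $\epsilon/r$ of $y_{ij}$. By the second condition, the output is then exactly $\tilde y_{ij}$.

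We claim that a uniformly random pair $(i,j)$ is good with probability at least $1-6/r$. By symmetry, $|y_{ij}|$ strictly exceeds all of $|y_{i_1j}|,\dots,|y_{i_rj}|$ with probability at most $1/(r+1)$. Otherwise $|y_{i_lj}|\ge|y_{ij}|$ for some $l$. Fix all weights except $\gamma_l$. The inequality $|\bv_j^T\bg|<|y_{ij}|$ is impossible if $y_{ij}=0$, and otherwise confines $\gamma_l$ to an open interval of length at most $2$. Such an interval contains at most two integers, so the first condition fails with probability at most $3/r$ in total. Given $\bg$, $i$ and $j$, the second condition excludes at most three of the $r$ shifts. This proves the claim.

(3.3) Run the procedure in superposition.

Choose the failure probabilities of all the norm estimations to sum to at most $1/r$. With $\bg$ and $\theta$ fixed, let $\omega_{ij}$ be the probability that the procedure outputs $\tilde y_{ij}$. Then $\omega_{ij}\ge1-1/r$ for good pairs.

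Defer all measurements, so that the procedure is a unitary $W_{ij}$ on the workspace, controlled by $|i\rangle|j\rangle$. Apply it to the uniform superposition of all $(i,j)$, copy the answer to a new register, and apply its inverse~\cite{BBBV}. If $\Pi_{ij}$ projects onto the answer $\tilde y_{ij}$, the overlap of the result with $|\psi\rangle|0\rangle$ is
\[
\frac1{Nm}\sum_{i,j}\langle0|W_{ij}^\dagger\Pi_{ij}W_{ij}|0\rangle=\frac1{Nm}\sum_{i,j}\omega_{ij}.
\]
This is at most $1$, and its expectation is at least $1-7/r\ge1-\eta^2$. By Markov's inequality, it is at least $1-\eta$ with probability at least $1-\eta$.

\subsection{Complexity analysis}\label{sub:cost}

The procedure estimates $O(\log\frac2\Delta)$ norms. In step~2 the vectors have normalization $1$, and the required accuracy is $1/(5K)$. In step~3, (T1) encodes $\bg$ and $\bg+\bx_i$ with normalization at most $(r^2+1)R$. The vectors in Eq.~(\ref{eq:pq}) thus have normalization $O(R)$, and the required accuracy is $\epsilon/(16r)\ge R/(16rK)$.

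In both steps, after division by the normalization, the required accuracy is $\Omega(1/K)$ and the encoding error is $O(\zeta+\tau)$. By Eq.~(\ref{eq:tau}), this error is $O(c\log\frac1c)/K$, which is less than half the required accuracy when $c$ is small. We leave the other half to (T4). Each norm then takes $\Ot(K)$ uses of a circuit of cost $\Ot(T_0/\Delta)$, and the total time is
\begin{equation}\label{eq:main}
\Ot(T_0K/\Delta).
\end{equation}
If $m\le eR^2/(\eta\epsilon^2)$, then $\sqrt m=O(R/\epsilon)$ and this is Eq.~(\ref{eq:time}).

For larger $m$, nearly all entries are below the tolerance. Indeed, Eq.~(\ref{eq:v}) gives
\[
\sum_{j<m}y_{ij}^2\le e\sum_{j<m}(\bu_j^TB\bx_i)^2\le eR^2<\eta m\epsilon^2 .
\]
So fewer than $\eta m$ entries of each row exceed $\epsilon$ in magnitude. Round these entries and take $\tilde y_{ij}=0$ for the others. The state $(Nm)^{-1/2}\sum_{i,j}|i\rangle|j\rangle|0\rangle$ has overlap at least $1-\eta$ with the resulting $|\psi\rangle$, and takes time $\Ot(1)$ to prepare. This completes the proof of Theorem~\ref{thm}.

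\section{Applications}\label{sec:app}

Sec.~IV of~\cite{Li} constructs block-encodings of $S_1$ and $S_2$ for four exponential DR methods. Whenever these matrices satisfy the hypotheses of Theorem~\ref{thm}, the same encodings can be used here, and the factors $\kappa_1,\kappa_2$ drop out of the cost.

This matters in the small-sample-size case $N<M$. A matrix $X^TAX$ then has rank less than $M$, so it satisfies $I/\kappa\preceq X^TAX$ for no finite $\kappa$. Theorem~\ref{thm} allows such matrices.

Exponential discriminant analysis asks for the $m$ largest eigenvalues. In that case, assume the gap at the top of the spectrum and use $3I-H$ in place of $H$ in Lemma~\ref{lem:filter} and step~2. The vectors $\bu_j$ and step~3 are unchanged.

\section{Discussion}\label{sec:dis}

The core of the proof is Eq.~(\ref{eq:phi}). It needs only the projector $P_j$ applied to an unnormalized vector, so a small overlap with $\bv_j$ never has to be amplified. This is also why $\sqrt{mM}$ and $R/\epsilon$ add in Eq.~(\ref{eq:main}), whereas $\sqrt M$ and $1/\epsilon$ multiply in Eq.~(\ref{eq:old}). Since the procedure treats a single index $j$, it needs no list of eigenvalues either. The tools (T1)--(T4) are all used in~\cite{Li} as well, the last inside inner product estimation. No lemma of~\cite{Li} is used here.

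The shorter route also avoids three difficulties in the argument of~\cite{Li}. First, the dilation in its Appendix~B returns singular vectors of $e^{-S_2}e^{S_1}$, which in general are not eigenvectors. Eq.~(\ref{eq:v}) gives the eigenvectors. Second, its step~3 takes every $\bv_j^T\bx_i$ to be nonnegative. One choice of sign for $\bv_j$ cannot in general arrange this for all $i$, so that step computes $|y_{ij}|$. Eq.~(\ref{eq:sign}) gives the signed entries. Third, its step~2 costs $\Ot((T+a+b)m^2\sqrt M)$, which Eq.~(\ref{eq:old}) covers only when $m=\Ot(R^2/\epsilon)$. Corollary~\ref{cor} has no such restriction.

Our guarantee concerns the state, as does the original statement. For fixed random choices, a small fraction of the pairs $(i,j)$ may fail to be good. For rounding, exceptions of this kind are inherent in coherent estimation~\cite{Rall}.

\section{Conclusion}\label{sec:con}

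We proved the QMEDR theorem, with its implicit hypotheses stated, from one bisection and four further norm estimates. The proof yields signed projections onto the eigenvectors of $e^{-S_2}e^{S_1}$, and its running time does not involve the condition numbers of the data matrices.

\appendix

\section{Proof of Lemma~\ref{lem:exp}}\label{app:exp}

The Taylor coefficients of $\arcsin$ are nonnegative and sum to $\pi/2$. Hence $e^{t\arcsin x}=\sum_kd_kx^k$ on $[-1,1]$, with $\sum_k|d_k|\le e^{\pi/2}<5$. Since $\|S\|\le1<\pi/2$,
\[
e^{tS}=\sum_{k\ge0}d_k(\sin S)^k .
\]
Write $\sin S=(e^{\imath S}-e^{-\imath S})/(2\imath)$. Then (T2) and (T1) give a circuit whose block $Z$ satisfies $\|Z-\sin S\|\le2\tau$. Both $Z$ and $\sin S$ have norm at most $\sin1+2\tau<0.9$. Therefore $\|Z^k-(\sin S)^k\|\le2\tau k\,(0.9)^{k-1}=O(\tau)$, uniformly in $k$, and
\[
\Big\|e^{tS}-\sum_{k\le n}d_kZ^k\Big\|\le5\,(0.9)^n+O(\tau).
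\]
Take $n=O(\log\frac1\tau)$ so that the right side is $O(\tau)$. By (T1), the sum has a block-encoding with normalization $\sum_{k\le n}|d_k|<5$ that uses the circuit for $Z$ at most $n^2$ times. \qed

\section{The statement fails without an eigenvalue gap}\label{app:gap}

Let $f:\{0,1\}^n\to\{0,1\}$ be given by an oracle, with the promise that $s=2^{-n}\sum_z(-1)^{f(z)}$ equals $\pm2^{1-n}$. Deciding the sign of $s$ means distinguishing the Hamming weights $2^{n-1}\pm1$. With bounded error, this takes $\Omega(2^n)$ quantum queries~\cite{NW}.

Take $M=2$, $N=3$, $m=1$ and $\epsilon=1/4$. Let $\bx_0=(1,0)^T$, $\bx_1=(0,1)^T$, $\bx_2=(1,1)^T$ and
\[
S_1=\tfrac14\operatorname{diag}(3+s,\,3-s),\qquad S_2=I .
\]
This is an MEDR instance with $\kappa_1=\kappa_2=2$. Indeed, $S_1=X^TLX$, where $L$ is the Laplacian of the graph with weight $(3+s)/4$ on the edge $\{1,2\}$ and weight $(3-s)/4$ on the edge $\{0,2\}$.

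On $n$ ancillas apply Hadamard gates, a phase query to $f$ and Hadamard gates again, and apply the Pauli gate $\sigma_z$ to the system qubit. The block of this circuit is $s\sigma_z$. By (T1), $S_1=(3I+s\sigma_z)/4$ has a $(1,n+1,0)$-block-encoding with one query and $O(n)$ gates. Thus Eq.~(\ref{eq:old}) is polynomial in $n$.

If $s>0$, then $\bv_0=\pm(0,1)^T$ and $y_{00}=0$. If $s<0$, then $\bv_0=\pm(1,0)^T$ and $|y_{00}|=1$. Measuring $|\psi\rangle$ returns $\tilde y_{00}$ with probability $1/3$. For small $\eta$, a constant number of runs of an algorithm producing $|\psi\rangle$ therefore decides the sign of $s$. Such an algorithm must use $U_1$ at least $\Omega(2^n)$ times. Hence Eq.~(\ref{eq:old}) cannot hold without a gap hypothesis. The gap here is $\Theta(2^{-n})$, so the factor $1/\Delta$ in Theorem~\ref{thm} is necessary.

\end{document}
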